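# Monotone Transport to Arbitrary Targets in Hilbert Spaces: Sharp Uniqueness and White-Noise Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two theorems on monotone maps with values in a separable Hilbert space $\mathcal H$. González-Sanz, Hallin, and Sen showed that a probability measure $P$ vanishing on Lipschitz hypersurfaces is pushed to any $Q$ by the gradient of a convex function, and that this gradient is unique when $Q$ has bounded support. Our first theorem gives existence and uniqueness for every $Q$, with no support or moment condition, whenever $P$ vanishes on delta-convex hypersurfaces. This weaker condition on $P$ is also necessary. Our second theorem allows the source to live outside $\mathcal H$: it may be Gaussian white noise, perturbed by an arbitrary, possibly dependent, $\mathcal H$-valued random variable. The same characterization holds, and the map depends continuously on $Q$. In particular, every law on $\mathcal H$ has an orthogonally equivariant quantile function.

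## 1 Introduction

### 1.1 The Euclidean theory

For measures on $\mathbb R^d$ with second moments and an absolutely continuous source, the quadratic transport problem is solved by the gradient of a convex function (Brenier, 1991). McCann (1995) showed that moments are irrelevant to the existence and uniqueness of such a gradient, provided the source vanishes on sets of Hausdorff dimension $d-1$. Within the second-moment theory, Gigli (2011) identified the exact condition on the source: it must vanish on graphs of differences of convex functions, the *delta-convex hypersurfaces*.

### 1.2 Arbitrary targets in Hilbert spaces

In a separable Hilbert space $\mathcal H$, the second-moment theory goes back to Cuesta and Matrán (1989) and Ambrosio et al. (2008, Theorem 6.2.10). Pinzi and Savaré (2025, Theorem 2.5) state it for sources vanishing on delta-convex hypersurfaces.

The closest result to ours is Theorem 2.3 of González-Sanz, Hallin, and Sen (2023), hereafter GHS. It assumes no moments. If $P$ vanishes on Lipschitz hypersurfaces, it gives existence for every $Q$ and uniqueness for boundedly supported $Q$. The uniqueness proof is local and needs continuous potentials, whereas the potential for an unbounded target can be discontinuous everywhere. In the recent account of del Barrio et al. (2026, Section 2.2), one of the two measures is still boundedly supported. This leaves the question: *for which $P$ does every $Q$ admit exactly one monotone map?*

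Theorem 2.1 shows that these are exactly the measures vanishing on delta-convex hypersurfaces. The main step is that two cyclically monotone couplings with the same marginals have the same potentials, even when the cost is infinite. We prove this by integrating a bounded increasing function of the difference of two potentials. The argument is related to the truncation of dual variables in Schachermayer and Teichmann (2009) and Beiglböck et al. (2009). Necessity uses the mass-splitting idea of Gigli (2011).

### 1.3 White-noise sources and stability

Theorem 2.1 still asks that the source variable have finite norm. Theorem 3.1 relaxes this too. Take $\mathcal H=\ell^2$, and let the source be the law of $Z+\xi$, where the coordinates of $Z$ are independent $N(0,\sigma_i^2)$ variables and $\xi$ is any $\mathcal H$-valued random variable. Sources on $\mathcal H$ correspond to $\sum_i\sigma_i^2<\infty$. We obtain existence, uniqueness, and stability as soon as $\sup_i\sigma_i<\infty$, and this threshold is sharp.

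The proof of Theorem 2.1 does not carry over. For example, white noise ($\sigma_i=1$) is sent to $\bigotimes_iN(0,i^{-2})$ by $T(x)=(x_i/i)_i$, with potential $\sum_i(x_i^2-1)/(2i)$. The pairing $\sum_ix_iT_i(x)$ is almost surely infinite, so Fenchel's identity is unavailable.

We use two tools in its place. The first is a dimension-free estimate, Lemma 3.5, for which we claim no novelty. It rests on a Talagrand-type inequality in the spirit of Kolesnikov (2004), and it is an integrated form of the Lipschitz stability of Brenier potentials for uniformly log-concave sources (Letrouit and Manole, 2026; Ruan, 2026). For a Gaussian source and a target with a second moment, that stability already makes the finite-dimensional potentials converge. The second tool lets us treat all targets and all perturbations $\xi$. It is a localization along a Markov chain that alternates between two couplings. Beiglböck (2015) used such a chain to prove optimality of cyclically monotone plans.

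Earlier work on Gaussian sequence spaces concerns different targets. Feyel and Üstünel (2004) treat targets at finite Cameron–Martin transport distance from the source. Kolesnikov and Zaev (2013) allow infinite distance, with applications to quasi-product and symmetric measures.

### 1.4 A statistical application: equivariant quantile functions

Transport-based quantiles require a reference measure. In infinite dimension, the only rotation-invariant probability measure on $\mathcal H$ is $\delta_0$, so the references in use depend on a chosen basis or covariance (del Barrio et al., 2026). Theorem 3.1 permits white noise as the reference. The resulting quantile function exists for every law on $\mathcal H$, determines that law, is continuous under weak convergence, and is equivariant under all orthogonal operators. See remark (d) in Section 3.2.

## 2 Existence and uniqueness for arbitrary targets

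### 2.1 Preliminaries

Write $\mathcal P(\mathcal H)$ for the Borel probability measures on $\mathcal H$ and $\Pi(P,Q)$ for the couplings of $P$ and $Q$. Fix an orthonormal basis $(e_i)$, put $x_i=\langle x,e_i\rangle$, and let $B_m$ be the closed centered ball of radius $m$.

Convex functions on $\mathcal H$ are taken to be proper and lower semicontinuous (l.s.c.). As in GHS, $\nabla\psi(x)$ denotes the element of the subdifferential $\partial\psi(x)$ when this set is a singleton. We say that $\nabla\psi$ *pushes $P$ to $Q$* if there is a Borel map $T$ with $T\#P=Q$ and $\partial\psi(x)=\{T(x)\}$ for $P$-a.e. $x$.

A convex $\psi$ is a *potential* of a coupling $\gamma$ if $y\in\partial\psi(x)$ for $\gamma$-a.e. $(x,y)$. By Rockafellar (1970), $\gamma$ has a potential if and only if its support is cyclically monotone. We use two standard facts.

**(F1)** *Some $\gamma\in\Pi(P,Q)$ has a potential* (McCann, 1995; GHS, Lemma 2.4). Take optimal couplings $\gamma_n$ of finitely supported approximations of $P$ and $Q$. They are tight, so they have a weak limit point $\gamma\in\Pi(P,Q)$. The $k$-tuples satisfying the cyclical inequality form a closed set of full $\gamma_n^{\otimes k}$-measure, hence of full $\gamma^{\otimes k}$-measure.

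**(F2)** *If $\psi$ is a potential of $\gamma\in\Pi(P,Q)$ and $\partial\psi(x)$ has at most one element $P$-a.e., then $\nabla\psi$ pushes $P$ to $Q$ and $\gamma=(\mathrm{Id},\nabla\psi)\#P$.* This follows by disintegrating $\gamma$ with respect to $x$.

A *delta-convex hypersurface* is a set
$$\{x:\langle x,v\rangle=\tau_1(x)-\tau_2(x)\},\tag{1}$$
where $\|v\|=1$ and $\tau_1,\tau_2$ are convex Lipschitz functions that are constant in the direction $v$. Let $\mathcal P^{\rm d.c.}(\mathcal H)$ be the class of measures vanishing on all such sets. It contains the class used by GHS, and the inclusion is already strict in the plane (GHS, Section 2.1.2).

### 2.2 The characterization

**Theorem 2.1.** *For $P\in\mathcal P(\mathcal H)$, the following are equivalent.*

*(i) $P\in\mathcal P^{\rm d.c.}(\mathcal H)$.*

*(ii) For every $Q\in\mathcal P(\mathcal H)$, there is a $P$-a.s. unique gradient of a convex function pushing $P$ to $Q$, and it induces the only element of $\Pi(P,Q)$ with cyclically monotone support.*

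*(iii) For every boundedly supported $Q$, some element of $\Pi(P,Q)$ with cyclically monotone support is induced by a map.*

### 2.3 Three lemmas

**Lemma 2.2.** *Let $P,Q\in\mathcal P(\mathcal H)$ be arbitrary. If $\gamma,\gamma'\in\Pi(P,Q)$ have potentials $\psi,\psi'$, respectively, then $\psi$ is also a potential of $\gamma'$.*

*Proof.* Let $\psi^*$ be the convex conjugate. Recall that $\psi(x)+\psi^*(y)\ge\langle x,y\rangle$, with equality exactly when $y\in\partial\psi(x)$. Thus $\psi,\psi'$ are finite $P$-a.e., and their conjugates are finite $Q$-a.e.

Put $f=\psi-\psi'$ and $g=(\psi')^*-\psi^*$. Then $f(x)\le g(y)$ holds $\gamma$-a.e., while
$$f(x)-g(y)=\psi(x)+\psi^*(y)-\langle x,y\rangle\ge0\qquad\gamma'\text{-a.e.}\tag{2}$$
The bounded function $\arctan f(x)-\arctan g(y)$ has the same integral under both couplings, because their marginals agree. It is nonpositive $\gamma$-a.e. and nonnegative $\gamma'$-a.e. It therefore vanishes $\gamma'$-a.e., and equality holds in (2). ∎

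For a nonempty, closed, bounded, convex, symmetric set $K\subset\mathcal H$, define
$$s_K(h)=\sup_{y\in K}\langle y,h\rangle,\qquad \psi_K(x)=\inf_{h\in\mathcal H}\{\psi(x+h)+s_K(h)\}.$$
This truncation of slopes is standard. Compare Ambrosio et al. (2008, proof of Theorem 6.2.10) and Choi et al. (2026, Appendix B.1).

**Lemma 2.3.** *Let $\psi$ be convex. Then $\psi_K\le\psi$, and $\psi_K$ increases with $K$. Either $\psi_K$ is infinite everywhere, or it is finite and convex with $|\psi_K(x+h)-\psi_K(x)|\le s_K(h)$. If $y\in\partial\psi(x)\cap K$, then $\psi_K(x)=\psi(x)$ and $y\in\partial\psi_K(x)$.*

*Proof.* The first assertions hold because $s_K$ is a seminorm, increasing in $K$, and $\psi_K$ is a partial infimum of a jointly convex function. For the last one, $-y\in K$ gives
$$\psi(x+u+h)+s_K(h)\ge\psi(x)+\langle y,u\rangle\qquad(u,h\in\mathcal H).$$
Take the infimum over $h$. ∎

The next lemma is essentially due to Zajíček (1979). We give the proof because Section 3 reuses its formulas.

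**Lemma 2.4.** *For convex $\psi$, the set where $\partial\psi(x)$ has more than one element is covered by countably many delta-convex hypersurfaces.*

*Proof.* Let $y\ne y'$ belong to $\partial\psi(x)$. After possibly exchanging them, choose integers $m,i$ and rationals $a,b$ such that $y,y'\in B_m$ and $y_i<a<b<y_i'$. With $\phi=\psi_{B_m}$, set
$$g_c(z)=\inf_{t\in\mathbb R}\{\phi(z+te_i)-c(z_i+t)\},\qquad c\in\{a,b\}.\tag{3}$$
Lemma 2.3 gives $\phi(x+te_i)\ge\phi(x)+\max(ty_i,ty_i')\ge\phi(x)+ct$. Hence $g_c(x)=\phi(x)-cx_i$.

Since $g_c$ is finite at one point, it is finite everywhere, convex, $(m+|c|)$-Lipschitz, and constant in the direction $e_i$. Moreover,
$$x_i=\frac{g_a(x)-g_b(x)}{b-a}.\tag{4}$$
So $x$ lies on a delta-convex hypersurface determined by $(m,i,a,b)$. ∎

### 2.4 Proof of Theorem 2.1

*(i) implies (ii).* By (F1), some $\gamma\in\Pi(P,Q)$ has a potential $\psi$. By Lemma 2.4 and (F2), $\nabla\psi$ pushes $P$ to $Q$ and induces $\gamma$. By Lemma 2.2, any other coupling with a potential also has $\psi$ as a potential, so it equals $\gamma$ by (F2). This applies in particular to the coupling induced by any other gradient.

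*(ii) implies (iii).* This is immediate.

*(iii) implies (i).* Suppose that $P$ charges the set (1). Put $r(x)=\sqrt{1+\|x\|^2}$ and
$$u_1=\tau_1+r,\qquad u_2=\tau_2+\langle\cdot,v\rangle+r,\qquad\psi=\max(u_1,u_2).$$
Let $R_j(x)$ be the element of least norm in $\partial\tau_j(x)$. It is orthogonal to $v$. It is also Borel in $x$, being the limit as $\lambda\downarrow0$ of $-h_\lambda(x)/\lambda$, where $h_\lambda(x)$ minimizes $\tau_j(x+h)+\|h\|^2/(2\lambda)$. Thus
$$T_1=R_1+\nabla r,\qquad T_2=R_2+v+\nabla r$$
are bounded Borel selections of $\partial u_1$ and $\partial u_2$ that differ everywhere.

Draw $X\sim P$, and draw $J$ uniformly among the indices $j$ with $u_j(X)=\psi(X)$. The law $\gamma$ of $(X,T_J(X))$ has potential $\psi$, and its second marginal $Q$ has bounded support. It is not induced by a map, since both indices occur on (1).

By Lemma 2.2, every $\gamma'\in\Pi(P,Q)$ with cyclically monotone support has potential $\psi$. Since $\psi$ is strictly convex, each $y$ belongs to $\partial\psi(x)$ for at most one $x$. Disintegrating with respect to $y$ gives $\gamma'=\gamma$, so (iii) fails. ∎

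## 3 Sources outside the Hilbert space, and stability

### 3.1 Preliminaries

Let $\mathcal H=\ell^2\subset\mathcal W=\mathbb R^{\mathbb N}$, where $\mathcal W$ carries the product topology. Let $\pi_n$ be the projection onto the first $n$ coordinates, with $\pi_0=0$, and identify its range with $\mathbb R^n$. Let $D$ be the set of finitely supported rational vectors.

Fix $\mu=\bigotimes_iN(0,\sigma_i^2)$ with all $\sigma_i>0$. Denote by $\mathcal P_\mu$ the set of laws of $Z+\xi$, where $Z\sim\mu$ and $\xi$ is an $\mathcal H$-valued random variable. Neither independence nor moments are assumed.

A Borel function $\psi:\mathcal W\to(-\infty,\infty]$ is *$\mathcal H$-convex* if, for every $x$, the function $h\mapsto\psi(x+h)$ is convex and l.s.c. on $\mathcal H$, or identically $+\infty$ (compare Feyel and Üstünel, 2000). Its subdifferential at $h=0$ is denoted by $\partial\psi(x)\subset\mathcal H$, and is empty if $\psi(x)=\infty$. Gradients and potentials are defined as before. Fact (F2) remains true, and Lemma 2.3 applies on each coset $x+\mathcal H$.

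A finite function $F$ is *$\mathcal H$-Lipschitz* with constant $L$ if $|F(x+h)-F(x)|\le L\|h\|$ for all $x\in\mathcal W$ and $h\in\mathcal H$. A *delta-convex hypersurface of $\mathcal W$* is a set $\{x:x_i=\tau_1(x)-\tau_2(x)\}$, where $\tau_1,\tau_2$ are $\mathcal H$-convex, $\mathcal H$-Lipschitz, and do not depend on $x_i$.

We use two classical properties of $\mu$ (Bogachev, 1998, Chapters 2, 4, and 5).

**(G1)** Translations by $D$ preserve $\mu$-null sets. Every $D$-invariant Borel set has measure $0$ or $1$.

**(G2)** Suppose all $\sigma_i\le1$. If $F$ is $\mu$-measurable and $\mathcal H$-Lipschitz with constant $L$, then $F\in L^2(\mu)$ and $\operatorname{Var}_\mu F\le L^2$.

We also use two measurability facts. The projection of a Borel subset of a product of Polish spaces is universally measurable, and the subset admits a universally measurable selection over it (Kechris, 1995, Theorems 18.1 and 21.10). If a continuous strongly convex function on $\mathcal H$ depends measurably on a parameter, so does its minimizer, which is a limit of near-minimizers chosen from $D$.

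### 3.2 Existence, uniqueness, and stability

**Theorem 3.1.** *Assume $\sup_i\sigma_i<\infty$, and let $P\in\mathcal P_\mu$. The following are equivalent.*

*(i) $P$ vanishes on the delta-convex hypersurfaces of $\mathcal W$.*

*(ii) For every $Q\in\mathcal P(\mathcal H)$, the gradient of some $\mathcal H$-convex function pushes $P$ to $Q$.*

*When they hold, this gradient $T_Q$ is $P$-a.s. unique. Moreover, $Q_k\to Q$ weakly if and only if $\|T_{Q_k}-T_Q\|\to0$ in $P$-probability.*

The following remarks describe the scope of the theorem.

**(a) [Sources on $\mathcal H$.]** If $\sum_i\sigma_i^2<\infty$, then $\mu(\mathcal H)=1$ and $\mathcal P_\mu=\mathcal P(\mathcal H)$. So the maps of Theorem 2.1 are stable in norm, in probability, for arbitrary targets. This complements Theorem 3.1 of GHS, which concerns uniform convergence on certain compact sets for uniformly bounded targets.

**(b) [Absolutely continuous sources.]** Every $P\ll\mu$ belongs to $\mathcal P_\mu$ and satisfies (i). Condition (i) follows from Fubini's theorem, since a hypersurface meets each line in its direction $e_i$ once.

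Membership in $\mathcal P_\mu$ follows from a standard exhaustion. Enumerate $D=\{d_k\}$ and start with $(\alpha,\beta)=(\mu,P)$. At step $k$, let $\lambda_k$ be the minimum of $\alpha$ and the translate of $\beta$ by $-d_k$. Remove $\lambda_k$ from $\alpha$, and remove its translate by $d_k$ from $\beta$. The limiting remainders have equal mass, are absolutely continuous, and are mutually singular after every translation in $D$. By (G1), they vanish. The measures $\lambda_k$ therefore define a coupling of $\mu$ and $P$ with displacement in $D$.

**(c) [Boundedness of the variances is necessary.]** Suppose $\sigma_{i_k}\ge4^k$ for distinct indices $i_k$. Put $a=\sum_k2^{-k}e_{i_k}$ and $h_k=2^ke_{i_k}$. If $\nabla\psi$ pushed $\mu$ to $\delta_a$, the subgradient inequalities at $x$ and $x+h_k$ would give $\psi(x+h_k)=\psi(x)+1$ for $\mu$-a.e. $x$. The translates of $\mu$ by $h_k$ converge to $\mu$ in total variation. Hence the a.s. finite variables $\psi$ and $\psi+1$ would have the same law, which is impossible.

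**(d) [White-noise quantiles.]** Take $\sigma_i=1$ and $P=\mu$. By uniqueness, $T_{\pi_n\#Q}$ is McCann's map from $N(0,I_n)$ to $\pi_n\#Q$, composed with $\pi_n$. These finite-dimensional quantile functions therefore converge in probability to $T_Q$, for every $Q$.

Let $O$ be an orthogonal operator on $\mathcal H$. The series $(\hat Ox)_i=\sum_jO_{ij}x_j$ converge on an $\mathcal H$-invariant Borel set of measure one. The map $\hat O$ preserves $\mu$ and satisfies $\hat O(x+h)=\hat Ox+Oh$. If $T_{O\#Q}=\nabla\psi$, then $\psi\circ\hat O$, extended by zero, is $\mathcal H$-convex. Its gradient $O^{-1}T_{O\#Q}\circ\hat O$ pushes $\mu$ to $Q$. Uniqueness gives
$$T_{O\#Q}\circ\hat O=O\,T_Q\qquad\mu\text{-a.s.}$$

### 3.3 Compactness lemmas

From now on, $P\in\mathcal P_\mu$. After a dilation of $\mathcal W$, we may assume that all $\sigma_i\le1$.

Call a Borel set $\Omega$ *full* if $\Omega+\mathcal H=\Omega$ and $\mu(\Omega)=1$. A full set has $P$-measure one. Every $\mathcal H$-invariant $\mu$-measurable set of positive $\mu$-measure contains a full set. Indeed, it contains a compact set $C$ of positive measure, and $C+\mathcal H$ is $\sigma$-compact in $\mathcal W$, hence full by (G1). Taking complements, we see that every $\mathcal H$-invariant universally measurable set of positive $P$-measure also contains a full set.

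Call $K\subset\mathcal H$ *admissible* if it is nonempty, closed, bounded, convex, symmetric, and $\pi_nK\subset K$ for all $n$. Put
$$r_n=r_n(K)=\sup_{y\in K}\|y-\pi_ny\|.$$
Centered balls are admissible. If $C\subset\mathcal H$ is compact and nonempty, then $r_n(C)\to0$, and $C$ lies in the compact admissible set $\{y:\|y-\pi_ny\|\le r_n(C)\text{ for all }n\ge0\}$.

Let $\mathcal C_K$ consist of the finite $\mathcal H$-convex functions with $|\phi(x+h)-\phi(x)|\le s_K(h)$. They satisfy $\emptyset\ne\partial\phi(x)\subset K$ for every $x$. For $\phi\in\mathcal C_K$, set
$$\phi^{(n)}(x)=\int\phi(\pi_nx+z-\pi_nz)\,d\mu(z).$$

**Lemma 3.2.** *Let $K$ be admissible.*

*(i) If $\phi\in\mathcal C_K$, then $\phi^{(n)}\in\mathcal C_K$, $\|\phi^{(n)}-\phi\|_{L^2(\mu)}\le r_n$, and $\phi^{(n)}\to\phi$ pointwise on a full set.*

*(ii) If $K$ is compact, every sequence in $\mathcal C_K$ with bounded $\mu$-means has a subsequence converging pointwise on a full set to an element of $\mathcal C_K$.*

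*(iii) If $\psi$ is $\mathcal H$-convex and $\{x:\partial\psi(x)\cap K\ne\emptyset\}$ is not $P$-null, then $\psi_K$ agrees on a full set with an element of $\mathcal C_K$, called a version of $\psi_K$.*

*Proof.* We first note that a $\mu$-a.e. convergent sequence of $\mu$-measurable functions with a common $\mathcal H$-Lipschitz constant converges on a full set. Indeed, the set of $x$ such that it converges on $x+D$ has measure one by (G1). That set is $\mathcal H$-invariant because $D$ is dense in $\mathcal H$. The same argument applies to convergence to a prescribed $\mathcal H$-Lipschitz limit.

(i) The integrand defining $\phi^{(n)}(x)$ is $\mathcal H$-Lipschitz in $z$ with constant $r_n$. So (G2) and Fubini's theorem give finiteness and the $L^2$ bound. Convexity is preserved by integration, and $s_K(\pi_nh)\le s_K(h)$, so $\phi^{(n)}\in\mathcal C_K$. Finally, $\phi^{(n)}$ is the conditional expectation of $\phi$ given $\pi_n$, so the martingale convergence theorem applies.

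(ii) For fixed $n$, the functions $\phi_k^{(n)}$ are $r_0$-Lipschitz on $\mathbb R^n$ and have bounded means. They are precompact in $L^2(\mu)$ by the Arzelà–Ascoli theorem and dominated convergence. Since $r_n\to0$, part (i) shows that $(\phi_k)$ is precompact too. A subsequence converges a.e., hence on a full set. Extend its limit by zero.

(iii) The sets $\{\psi_K<t\}$ are projections of Borel sets, so $\psi_K$ is universally measurable. By Lemma 2.3, the set where it is finite is $\mathcal H$-invariant and has positive $P$-measure. Choose a full subset, and let $\phi$ equal $\psi_K$ there and zero elsewhere. The proof of (i) applies to this universally measurable function. It shows that, on a full set, $\phi$ is the pointwise limit of the continuous functions $\phi^{(n)}$. Setting $\phi=0$ off that set makes it Borel. ∎

**Lemma 3.3.** *Assume Theorem 3.1(i). If $\psi$ is $\mathcal H$-convex, then $\partial\psi(x)$ has at most one element for $P$-a.e. $x$.*

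*Proof.* It suffices to show, for each $m$, that $\partial\psi(x)\cap B_m$ has at most one element a.e. If this intersection is a.e. empty, there is nothing to prove. Otherwise, let $\phi$ be a version of $\psi_{B_m}$ and define $g_c$ by (3).

The infimum in (3) may be restricted to rational $t$, so $g_c$ is Borel. On each coset, $g_c$ is either identically $-\infty$ or convex and $(m+|c|)$-Lipschitz. Replace it by zero on cosets of the first kind. On the full set where $\phi=\psi_{B_m}$, the proof of Lemma 2.4 places every exceptional point on one of the countably many hypersurfaces (4). ∎

**Lemma 3.4.** *Assume Theorem 3.1(i). Let the gradients $T_k=\nabla\psi_k$ of $\mathcal H$-convex functions push $P$ to a tight family of laws on $\mathcal H$. Then a subsequence converges in $P$-probability to the gradient of an $\mathcal H$-convex function.*

*Proof.* Choose compact admissible sets $K_1\subset K_2\subset\cdots$ with $P(T_k\notin K_j)\le2^{-j}$ for all $k,j$. Let $\phi_{k,j}$ be a version of $(\psi_k)_{K_j}$. By Lemmas 2.3 and 3.3,
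$$\phi_{k,j}=\psi_k\quad\text{and}\quad\nabla\phi_{k,j}=T_k\qquad P\text{-a.e. on }\{T_k\in K_j\}.\tag{5}$$
Add a constant to each $\psi_k$ so that $\int\phi_{k,1}\,d\mu=0$.

For $\phi\in\mathcal C_{K_j}$, we have $|\phi(Z+\xi)-\phi(Z)|\le r_0(K_j)\|\xi\|$. Together with (G2), this gives constants $b_j$ such that
$$P\Big(\big|\phi-\textstyle\int\phi\,d\mu\big|>b_j\Big)\le\tfrac15\qquad\text{for all }\phi\in\mathcal C_{K_j}.$$
By (5), $\phi_{k,j}=\phi_{k,1}$ with probability at least $1/2$. Hence $|\int\phi_{k,j}\,d\mu|\le b_1+b_j$.

By Lemma 3.2(ii) and a diagonal argument, we may assume that $\phi_{k,j}\to\phi_j\in\mathcal C_{K_j}$ for every $j$, on a single full set on which these functions increase with $j$. Set all $\phi_j=0$ off that set. Then $\psi=\sup_j\phi_j$ is $\mathcal H$-convex.

Fatou's lemma and (5) give $P(\phi_j\ne\phi_l)\le2^{-j}$ for $l>j$. Hence $P(\phi_j\ne\psi)\le2^{-j}$. Wherever $\phi_j(x)=\psi(x)$, we have $\emptyset\ne\partial\phi_j(x)\subset\partial\psi(x)$. By Lemma 3.3, $\nabla\psi$ exists a.e. and agrees with $\nabla\phi_j$ outside a set of probability at most $2^{-j}$. It has a Borel version, since the coordinates of $\nabla\phi_j$ are limits of difference quotients.

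For a.e. $x$, the sequence $(\nabla\phi_{k,j}(x))_k$ lies in the compact set $K_j$, and all its cluster points belong to $\partial\phi_j(x)=\{\nabla\phi_j(x)\}$. It therefore converges in norm. By (5),
$$\limsup_kP(\|T_k-\nabla\psi\|>\varepsilon)\le2^{1-j}\qquad(\varepsilon>0).$$
Let $j\to\infty$. ∎

### 3.4 Comparison of two potentials

For laws $\alpha,\nu$ on $\mathbb R^n$ with second moments, put
$$M(\alpha,\nu)=\max_{\gamma\in\Pi(\alpha,\nu)}\int\langle x,y\rangle\,d\gamma.$$
Write $\mu_n=\pi_n\#\mu$, let $\mathrm{KL}$ denote relative entropy, and let $W_2$ be the quadratic Wasserstein distance. The values of $M$ that we meet may diverge as $n\to\infty$, but their differences can be controlled.

**Lemma 3.5.** *If $\mathrm{KL}(\alpha|\mu_n)<\infty$, then $\nu\mapsto M(\alpha,\nu)-M(\mu_n,\nu)$ is $W_2$-Lipschitz with constant $\sqrt{2\,\mathrm{KL}(\alpha|\mu_n)}$.*

*Proof.* Finite relative entropy implies that $\alpha$ has a second moment. Let $(Y,Y')$ be a $W_2$-optimal pair for $\nu,\nu'$, and let $G$ be an independent standard Gaussian vector. For $\varepsilon>0$ and $t\in[0,1]$, the law $\nu_t$ of $Y_t=(1-t)Y+tY'+\varepsilon G$ has a density. Let $R_t,S_t$ be the Brenier maps from $\nu_t$ to $\alpha,\mu_n$.

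The entropy $\int\rho\log\rho$ is convex along the generalized geodesic $\rho_s=((1-s)S_t+sR_t)\#\nu_t$ (Ambrosio et al., 2008, Proposition 9.3.9). The function $\sum_{i\le n}x_i^2/(2\sigma_i^2)$ is $1$-strongly convex. Therefore
$$0\le\mathrm{KL}(\rho_s|\mu_n)\le s\,\mathrm{KL}(\alpha|\mu_n)-\tfrac12s(1-s)\|R_t-S_t\|^2_{L^2(\nu_t)}.$$
Dividing by $s$ and letting $s\downarrow0$ gives $\|R_t-S_t\|_{L^2(\nu_t)}^2\le2\,\mathrm{KL}(\alpha|\mu_n)$.

For $t,u\in[0,1]$, the coupling $(R_t(Y_t),Y_u)$ shows that
$$M(\alpha,\nu_u)\ge M(\alpha,\nu_t)+(u-t)\,\mathbb E\langle R_t(Y_t),Y'-Y\rangle.$$
So $t\mapsto M(\alpha,\nu_t)$ is Lipschitz, and the last expectation is its derivative a.e. The same holds with $\mu_n,S_t$ in place of $\alpha,R_t$. By the Cauchy–Schwarz inequality, the two derivatives differ by at most $\sqrt{2\,\mathrm{KL}(\alpha|\mu_n)}\,W_2(\nu,\nu')$. Integrate in $t$ and let $\varepsilon\downarrow0$. ∎

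Call a $\mathcal W$-valued random variable *tame* if it equals $V+\xi$, where, for some constant $C$, the law of $V$ is at most $C\mu$ and $\|\xi\|\le C$. A tame variable lies a.s. in any given full set.

**Lemma 3.6.** *Let $K$ be compact and admissible, let $\phi,\phi'\in\mathcal C_K$, and let $U,U'$ be tame. Suppose that $Y\in\partial\phi(U)$ and $Y'\in\partial\phi'(U')$ a.s., and that $Y,Y'$ have the same law. Then, for every bounded $\mathcal H$-valued random variable $\zeta$,*
$$\mathbb E\big[\langle\zeta,Y'\rangle+\phi(U')-\phi(U'+\zeta)\big]\le\mathbb E\big[(\phi-\phi')(U')-(\phi-\phi')(U)\big].\tag{6}$$

*Proof. Step 1: finite-dimensional subgradients.* Let $h_n$ minimize
$$F_n(h)=\phi^{(n)}(U+h)-\langle Y,h\rangle+\tfrac12\|h\|^2$$
over $\mathcal H$. Then
$$Y_n:=Y-h_n\in\partial\phi^{(n)}(U+h_n)\subset K\cap\mathbb R^n,$$
so $h_n\in2K$. Define $F$ like $F_n$, with $\phi$ in place of $\phi^{(n)}$. By Lemma 3.2(i) and the common Lipschitz bound, $F_n\to F$ uniformly on $2K$, almost surely. Since $F(h)\ge F(0)+\frac12\|h\|^2$, it follows that $h_n\to0$ a.s., hence in $L^2$.

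Define $h_n',Y_n'$ in the same way from $\phi',U',Y'$. The laws $\nu_n,\nu_n'$ of $Y_n,Y_n'$ satisfy $W_2(\nu_n,\nu_n')\to0$.

*Step 2: exchanging the targets.* For tame $A$, put
$$M_n(A)=M(\operatorname{law}(\pi_nA),\nu_n),\qquad M_n'(A)=M(\operatorname{law}(\pi_nA),\nu_n').$$
By gluing couplings, $|M_n(A)-M_n(B)|\le r_0\mathbb E\|A-B\|$ whenever $A-B\in\mathcal H$ a.s., and likewise for $M_n'$. We claim that, for all tame $A,B$,
$$M_n'(A)-M_n'(B)=M_n(A)-M_n(B)+o(1).\tag{7}$$
If the laws of $A$ and $B$ have finite entropy relative to $\mu$, this follows from Lemma 3.5, because projection decreases relative entropy.

In general, write $A=V+\xi$. Choose $\tilde\xi$ with finitely many values $a_1,\dots,a_l\in D$ and $\mathbb E\|\xi-\tilde\xi\|\le\varepsilon$. The law of $V+\tilde\xi$ is at most $C\sum_j\mu(\cdot-a_j)$. It thus has a density in $L^2(\mu)$, and finite entropy. Approximate $B$ in the same way. These replacements change the difference of the two sides of (7) by at most $4r_0\varepsilon$, uniformly in $n$. This proves (7).

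*Step 3: conclusion.* For tame $A$, the variables $\phi^{(n)}(A)$ are bounded in $L^2$ and converge a.s. to $\phi(A)$. Their means therefore converge.

Glue an optimal coupling for $M_n(A)$ to $(U+h_n,Y_n)$ along $Y_n$, and integrate the subgradient inequality. This gives
$$M_n(A)\le\mathbb E\langle\pi_n(U+h_n),Y_n\rangle+\mathbb E\big[\phi^{(n)}(A)-\phi^{(n)}(U+h_n)\big].$$
Taking $A=U+h_n$ shows that the first term on the right equals $M_n(U+h_n)$. Consequently, for each fixed tame $A$,
$$M_n(A)-M_n(U)\le\mathbb E[\phi(A)-\phi(U)]+o(1).\tag{8}$$
The same statements hold with primes. Testing with the coupling $(\pi_n(U'+h_n'+\zeta),Y_n')$ also gives
$$\mathbb E\langle\zeta,Y'\rangle\le M_n'(U'+\zeta)-M_n'(U')+o(1).$$
Insert $M_n'(U)$, apply (7), and then apply (8) and its primed version:
$$\begin{aligned}
\mathbb E\langle\zeta,Y'\rangle
&\le[M_n(U'+\zeta)-M_n(U)]+[M_n'(U)-M_n'(U')]+o(1)\\
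&\le\mathbb E[\phi(U'+\zeta)-\phi(U)]+\mathbb E[\phi'(U)-\phi'(U')]+o(1).
\end{aligned}$$
Letting $n\to\infty$ and rearranging gives (6). ∎

We can now extend Lemma 2.2. The localization below is arranged so that the right side of (6) telescopes. This is why no moments are needed.

**Lemma 3.7.** *Let $P\in\mathcal P_\mu$ and $Q\in\mathcal P(\mathcal H)$. If $\gamma,\gamma'\in\Pi(P,Q)$ have $\mathcal H$-convex potentials $\psi,\psi'$, respectively, then $\psi$ is also a potential of $\gamma'$.*

*Proof.* Both potentials are finite $P$-a.e. Suppose the conclusion fails. Then, for some $m$, the Borel set
$$\{(x,y,h):\psi(x)<\infty,\ \|h\|\le m,\ \langle h,y\rangle+\psi(x)-\psi(x+h)\ge1/m\}$$
has an $(x,y)$-projection of positive $\gamma'$-measure. Measurable selection gives a Borel set $\Lambda$ with $\gamma'(\Lambda)=2\delta>0$ and a bounded Borel map $w:\mathcal W\times\mathcal H\to\mathcal H$, zero off $\Lambda$, such that
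$$\langle w(x,y),y\rangle+\psi(x)-\psi(x+w(x,y))\ge\tfrac1m\mathbf 1_\Lambda(x,y)\qquad\gamma'\text{-a.e.}\tag{9}$$
Put $f=\psi-\psi'$. Choose $L$ with $P(|f|>L)\le\delta/4$, and then an integer $N>2Lm/\delta$.

By successive gluing, construct a chain $Y_0,X_0,Y_1,X_1,\dots,X_N,Y_{N+1}$ with
$$(X_i,Y_i)\sim\gamma,\qquad(X_i,Y_{i+1})\sim\gamma'\qquad(0\le i\le N).$$
After enlarging the probability space, write $X_i=Z_i+\xi_i$ with $Z_i\sim\mu$ and $\xi_i\in\mathcal H$. Choose a compact admissible set $K$ and a constant $C$ such that the event
$$\mathcal A=\Big\{|f(X_0)|\le L,\ \ |f(X_N)|\le L,\ \ Y_0,\dots,Y_{N+1}\in K,\ \ \max_i\|\xi_i\|\le C\Big\}$$
has probability at least $1-\delta$.

Let $\phi,\phi'$ be versions of $\psi_K,\psi_K'$. By Lemma 2.3, a.s. on $\mathcal A$ and for $0\le i\le N$,
$$\phi(X_i)=\psi(X_i),\quad\phi'(X_i)=\psi'(X_i),\quad Y_i\in\partial\phi(X_i),\quad Y_{i+1}\in\partial\phi'(X_i).$$
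Also, $\phi\le\psi$ on $X_i+\mathcal H$ a.s.

Let $I$ be uniform on $\{1,\dots,N\}$ and independent of everything else. Under the conditional probability given $\mathcal A$, set
$$U=X_I,\qquad U'=X_{I-1},\qquad Y=Y'=Y_I,\qquad\zeta=w(X_{I-1},Y_I).$$
The conditional laws of $Z_I$ and $Z_{I-1}$ are at most $\mu/(1-\delta)$. So $U,U'$ are tame, and Lemma 3.6 applies.

By (9), the left side of (6) is at least
$$\tfrac1m\,\mathbb P\big((X_{I-1},Y_I)\in\Lambda\mid\mathcal A\big)\ge\delta/m.$$
The right side equals
$$\tfrac1N\,\mathbb E[f(X_0)-f(X_N)\mid\mathcal A]\le2L/N.$$
This contradicts the choice of $N$. ∎

### 3.5 Proof of Theorem 3.1

*Existence.* Assume (i). By (F1) in $\mathbb R^n$, some coupling of $\pi_n\#P$ and $\pi_n\#Q$ has a potential $u_n$. Gluing lifts it to a coupling of $P$ and $\pi_n\#Q$ with the $\mathcal H$-convex potential $u_n\circ\pi_n$. By Lemma 3.3 and (F2), the gradient of this function pushes $P$ to $\pi_n\#Q$. These laws converge weakly to $Q$ in $\mathcal P(\mathcal H)$, so they are tight. Lemma 3.4 gives a limiting gradient, which pushes $P$ to $Q$.

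*Uniqueness.* Suppose $\nabla\psi$ and $\nabla\psi'$ both push $P$ to $Q$. Lemma 3.7, applied to the induced couplings, gives $\nabla\psi'(x)\in\partial\psi(x)=\{\nabla\psi(x)\}$ for $P$-a.e. $x$.

*Stability.* Let $Q_k\to Q$ weakly. By Lemma 3.4, every subsequence of $(T_{Q_k})$ has a further subsequence converging in probability to a gradient. That gradient pushes $P$ to $Q$, so it equals $T_Q$. Hence the whole sequence converges. Conversely, convergence in probability implies convergence in law.

*Necessity of (i).* Suppose $P$ charges a delta-convex hypersurface $\{x_i=\tau_1-\tau_2\}$. Repeat the splitting construction of Section 2.4 with $v=e_i$ and $r=0$. It gives a coupling $\gamma\in\Pi(P,Q)$, for some $Q\in\mathcal P(\mathcal H)$, that has the potential $\max(\tau_1,\tau_2+x_i)$ and is not induced by a map. If a gradient $\nabla\psi$ pushed $P$ to $Q$, Lemma 3.7 would make $\psi$ a potential of $\gamma$. By (F2), $\gamma$ would then be induced by $\nabla\psi$, a contradiction. ∎
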